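# Step-Size Thresholds for a Dynamical System for Lipschitz-Type Equilibrium Problems with a Strong Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal dynamical system, with step size $\lambda$ and gain $\rho$, of an equilibrium problem in a Hilbert space. The bifunction $f$ is convex and lower semicontinuous in its second argument and satisfies a Lipschitz-type condition with constant $L$. Vuong and Strodiot proved global exponential stability for $\lambda<2\gamma/L^2$ when $f$ is $\gamma$-strongly pseudo-monotone. Under the weaker strong Minty condition, we prove it whenever $\lambda(L^2-\gamma^2)<4\gamma$, and we show that this range is exact for the strong Minty class. If, in addition, $\gamma\le L$ and $f(x,y)+f(y,x)\le\eta\|x-y\|^2$ with $0\le\eta\le L$, we prove it whenever $512\lambda^2L^2(\eta+\lambda L^2)\le\gamma$. For monotone bifunctions, this raises the order of the step size from $\gamma/L^2$ to $\gamma^{1/3}/L^{4/3}$, and that of the rate from $\rho(\gamma/L)^2$ to $\rho(\gamma/L)^{4/3}$. For small $\gamma/L$, strongly pseudo-monotone examples with periodic orbits show that the second range is optimal up to an absolute factor, for every such $\eta$.

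**Keywords** Equilibrium problem · Dynamical system · Strong pseudo-monotonicity · Hypomonotonicity · Global exponential stability

## 1 Introduction

Optimization problems, variational inequalities, saddle point problems and Nash games can all be written as equilibrium problems (EPs); see [1,2]. The solutions of an EP are the fixed points of a proximal mapping $\psi_\lambda$, and many methods move from the current point $x$ towards $\psi_\lambda(x)$. Their guaranteed speed depends on how large the step size $\lambda$ may be.

Vuong and Strodiot [3] considered the continuous-time method $\dot x=-\rho(x-\psi_\lambda(x))$. Using an estimate of Duc, Muu and Quy [4], they proved that it is globally exponentially stable if the bifunction is $\gamma$-strongly pseudo-monotone, satisfies a Lipschitz-type condition with constant $L$, and $\lambda<2\gamma/L^2$ [3, Theorem 3.2]. Their best rate is $\rho(1-L/\sqrt{L^2+\gamma^2})$, which is about $\rho\gamma^2/(2L^2)$ for small $\gamma/L$.

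The case of variational inequalities had been treated in [5]. The larger range $\lambda<4\gamma/L^2$ follows by combining inequality (23) and Theorem 4.1 of [3], and it was recently used for stochastic projected dynamics in [6]. For strongly monotone inclusions, the conditions of Boţ and Csetnek [7, Theorem 2] with constant relaxation amount to $L+L^2/(4\gamma)<\gamma+1/\lambda$. For small $\gamma/L$, all these ranges have order $\gamma/L^2$. A finite-time variant of the system is studied in [8].

Gap functions provide another approach. For smooth strongly monotone variational inequalities, $\psi_\lambda(x)-x$ is a descent direction of the regularized gap function for every $\lambda$ [9]. For EPs, the corresponding argument needs monotonicity conditions on the derivatives of the bifunction [10], which differ from monotonicity of the bifunction itself [11].

This paper enlarges the range of [3] without changing the system or assuming differentiability. We keep the Lipschitz-type condition and require strong pseudo-monotonicity only at the solution, which is the strong Minty condition. We first prove stability for $\lambda(L^2-\gamma^2)<4\gamma$ and show that no larger range is valid under these assumptions. We then consider $\eta$-hypomonotone bifunctions with $\gamma,\eta\le L$. For small $\gamma/L$, we show that the largest step size guaranteeing stability has order
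$$\min\Big\{\frac{\gamma^{1/3}}{L^{4/3}},\ \frac{\gamma^{1/2}}{L\eta^{1/2}}\Big\}.$$
The proof compares the trajectory with a delayed copy of its image under the resolvent.

Section 2 collects the assumptions and two lemmas. Sections 3 and 4 contain the stability theorems, and Section 5 proves their sharpness. Section 6 compares the bounds numerically.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Throughout, $f:C\times C\to\mathbb R$ satisfies $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous (l.s.c.) for each $x\in C$. The problem $EP(f,C)$ asks for $x^*\in C$ such that $f(x^*,y)\ge0$ for all $y\in C$. We use the following conditions, where $L,\gamma>0$ and $\eta\ge0$.

**(L)** *Lipschitz-type condition:* $f(x,z)\le f(x,y)+f(y,z)+L\|x-y\|\|y-z\|$ for all $x,y,z\in C$.

**(S)** *Strong Minty condition:* $EP(f,C)$ has a solution $x^*$ with $f(y,x^*)\le-\gamma\|y-x^*\|^2$ for all $y\in C$.

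**(H)** *Hypomonotonicity:* $f(x,y)+f(y,x)\le\eta\|x-y\|^2$ for all $x,y\in C$.

The bifunction is *monotone* if (H) holds with $\eta=0$, and *$\gamma$-strongly monotone* if it holds with $-\gamma$ in place of $\eta$. It is *$\gamma$-strongly pseudo-monotone* if $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$.

**Remark 2.1** Under (S) the solution is unique. Every solvable $\gamma$-strongly pseudo-monotone problem satisfies (S), so the assumptions of [3, Theorem 3.2] imply (L) and (S). If $f(x,y)=\langle F(x),y-x\rangle+g(y)-g(x)$ with $F$ $L$-Lipschitz, then (L) holds, and (H) holds with $\eta=L$.

For $\lambda>0$, let
$$\psi_\lambda(x)=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2\Big\}.$$
A point $z\in C$ equals $\psi_\lambda(x)$ if and only if
$$\lambda\big(f(x,w)-f(x,z)\big)\ge\langle x-z,w-z\rangle\qquad\forall w\in C.\tag{1}$$
For $\rho>0$, the system of [3] is
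$$\dot x(t)=-\rho\big(x(t)-\psi_\lambda(x(t))\big).\tag{2}$$

**Definition 2.1** A *trajectory* is a continuously differentiable curve in $C$ that satisfies (2) on an interval starting at $0$. The point $x^*$ is *globally exponentially stable* if there are $\mu,\alpha>0$ such that every trajectory satisfies, on its interval,
$$\|x(t)-x^*\|\le\mu e^{-\alpha t}\|x(0)-x^*\|.\tag{3}$$

As in [3], the stability theorems are estimates for all trajectories, and they do not assert existence. Trajectories on $[0,\infty[$ exist from every point of $C$ if, for instance, $\psi_\lambda$ is Lipschitz, or $\psi_\lambda$ is continuous and $C$ is compact.

**Normalization.** In the proofs we translate $x^*$ to $0$, replace $f$ by $\lambda f$, and rescale time. Then $\lambda=\rho=1$, we write $\psi=\psi_1$, and the constants in (S), (L), (H) become
$$a=\lambda\gamma,\qquad b=\lambda L,\qquad h=\lambda\eta.$$
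Lemmas and propositions are stated in this normalization. We write $s_+=\max\{s,0\}$.

We need the following result of Blum and Oettli [1]; see also [12, Lemma 2.12]. *Let $g:C\times C\to\mathbb R$ be monotone and vanish on the diagonal. Suppose that $g$ is convex and l.s.c. in its second argument and upper semicontinuous in its first. Then for every $p\in H$ there is $r\in C$ with $g(r,w)+\langle r-p,w-r\rangle\ge0$ for all $w\in C$.*

**Lemma 2.1** *Assume (L), (S) and (H) with $h\le1/8$. For each $y\in C$ there is a unique $r=J(y)\in C$ such that, with $v=(y-r)/2$,*
$$f(r,w)\ge\langle v,w-r\rangle\qquad\forall w\in C.\tag{4}$$
*Moreover $J(0)=0$, and any two such triples $(y_j,r_j,v_j)$ satisfy*
$$\langle v_1-v_2,r_1-r_2\rangle\ge-h\|r_1-r_2\|^2,\qquad\|r_1-r_2\|\le\tfrac43\|y_1-y_2\|.\tag{5}$$

*Proof* By (L) and (H),
$$f(x',w)\le f(x,w)-f(x,x')+h\|x-x'\|^2+b\|x-x'\|\|x-w\|.$$
Since $f(x,\cdot)$ is l.s.c. and vanishes at $x$, the function $f(\cdot,w)$ is upper semicontinuous. The quoted result, applied to
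$$g(x,w)=\frac{2}{1-2h}\big(f(x,w)+h\langle x,w-x\rangle\big),\qquad p=\frac{y}{1-2h},$$
gives (4). Adding two instances of (4) and using (H) gives the first inequality in (5). Hence $\langle y_1-y_2,r_1-r_2\rangle\ge(1-2h)\|r_1-r_2\|^2$, which gives the second inequality and uniqueness. Finally, $J(0)=0$ because $0$ solves the problem. ∎

The next lemma is used to verify (L) in the examples.

**Lemma 2.2** *Let $C\subset\mathbb R^2$ be convex with nonempty interior, and let $k:C\times C\to\mathbb R$ be locally Lipschitz with $k(x,x)=0$. Suppose there are maps $B_1,B_2$ such that*
$$\|\nabla_1k(x,y)-B_1(x)\|\le\ell\|x-y\|,\qquad\|\nabla_2k(x,y)-B_2(y)\|\le\ell\|x-y\|,$$
*the first for every $y$ and almost every $x$, the second for every $x$ and almost every $y$. Then $k$ satisfies (L) with constant $3\ell$.*

*Proof* Suppose $\|z-y\|\le\|x-y\|$. On the convex set $\{w\in C:\|w-y\|\le\|x-y\|\}$, the gradient of $k(x,\cdot)-k(y,\cdot)$ has norm at most $3\ell\|x-y\|$ almost everywhere. Comparing the values at $z$ and $y$ gives
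$$k(x,z)-k(y,z)-k(x,y)\le3\ell\|x-y\|\|y-z\|.$$
If $\|x-y\|\le\|z-y\|$, argue in the same way with $k(\cdot,z)-k(\cdot,y)$. ∎

## 3 Stability Under the Strong Minty Condition

The estimates in [3] use (L) with $\psi(x)$ as the intermediate point. We obtain more by choosing the intermediate point on the segment between $\psi(x)$ and the solution.

**Proposition 3.1** *Assume (L) and (S). Let $x\in C$ and $z=\psi(x)$. Then*
$$\langle x-z,z\rangle\ge a\theta\|z\|^2-b\|x-\theta z\|\|z\|\qquad\forall\theta\in\,]0,1].\tag{6}$$
*If $b<B:=\sqrt{a^2+4a}$, then*
$$\langle x,z\rangle\le(1-\alpha_0)\|x\|^2,\qquad\alpha_0=\frac{a\,(1-b/B)}{1+a+b}.\tag{7}$$

*Proof* By (L), (S) and convexity,
$$f(x,0)\le\theta f(x,z)+(1-\theta)f(x,0)-a\theta^2\|z\|^2+b\theta\|x-\theta z\|\|z\|.$$
By (1), $f(x,0)-f(x,z)\ge-\langle x-z,z\rangle$. These two inequalities give (6).

We deduce (7) from (6) alone. We may assume $\langle x,z\rangle>0$. Both inequalities are homogeneous in $(x,z)$, so we may also assume that the component of $x$ along $z/\|z\|$ equals $1$. Let $\omega\ge0$ be the norm of the orthogonal component and let $R=\|z\|$. Then $\langle x,z\rangle=R$, $\|x\|^2=1+\omega^2$, and (6) reads
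$$R-1+ar\le b\sqrt{(1-r)^2+\omega^2}\qquad\forall r\in\,]0,R].\tag{8}$$
Set
$$P=\min\Big\{1,\frac R{1+\omega^2}\Big\},\qquad\tau=\frac{a\omega}{\omega^2+a},\qquad N=\omega^2+a+a\omega\tau=(\omega^2+a)(1+\tau^2).$$
Since $\tau\le\omega$, we may take $r=P(1+\omega\tau)$ in (8). Using $R\ge P(1+\omega^2)$ and $|1-r|\le1-P+\omega\tau$, we obtain
$$PN\le(1+b)(1-P)+b\,\omega\sqrt{1+\tau^2}.$$
Furthermore,
$$\frac{N^2}{1+\tau^2}=(\omega^2+a)^2+a^2\omega^2\ge B^2\omega^2,$$
so $\omega\sqrt{1+\tau^2}\le N/B$. Therefore $N(P-b/B)\le(1+b)(1-P)$. The right-hand side is nonnegative and $N\ge a$, so the same inequality holds with $a$ in place of $N$. It rearranges to $P\le1-\alpha_0$. In particular $P<1$, and hence $P=\langle x,z\rangle/\|x\|^2$. ∎

**Theorem 3.1** *Assume (L) and (S), and let*
$$\lambda(L^2-\gamma^2)<4\gamma.\tag{9}$$
*Then every trajectory of (2) satisfies (3) with $\mu=1$ and*
$$\alpha=\frac{\rho\lambda\gamma}{1+\lambda\gamma+\lambda L}\Big(1-\frac{\lambda L}{\sqrt{\lambda^2\gamma^2+4\lambda\gamma}}\Big)>0.$$
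*In particular, if $\gamma\ge L$, then $x^*$ is globally exponentially stable for every $\lambda>0$.*

*Proof* Condition (9) says that $b<B$. By (7),
$$\frac{d}{dt}\tfrac12\|x\|^2=\langle x,\psi(x)-x\rangle\le-\alpha_0\|x\|^2.$$
Integrate and return to the original time scale. ∎

**Remark 3.1** The rate of [3] also remains valid under (S) for $\lambda<2\gamma/L^2$. Indeed, (6) with $\theta=1$ and Young's inequality give $(1+2a-b^2)\|z\|^2\le\|x\|^2$, which is the estimate used there. On that range one may take the larger of the two rates.

## 4 Larger Step Sizes for Hypomonotone Bifunctions

Outside (9), the distance to $x^*$ need not be a strict Lyapunov function (Theorem 5.1). We use an integral estimate instead. Its proof controls the failure of the distance to decrease by means of the functional $f(J(y(t-2)),y(t))$, where $y$ is the trajectory with its initial transient removed.

**Proposition 4.1** *Assume (L), (S) and (H) with $a\le b$, $h\le b$ and $512\,b^2(h+b^2)\le a$. Then every trajectory on $[0,T]$ satisfies*
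$$\|x(T)\|^2+a\int_0^T\|x(t)\|^2dt\le196\,\|x(0)\|^2.\tag{10}$$

*Proof* The assumptions imply $h\le b\le1/8$. Let $x_0=x(0)$, and define on $[0,T]$
$$z=\psi(x),\qquad u=x-z,\qquad\xi(t)=e^{-t}x_0,\qquad y=x-\xi,\qquad d=y-z=u-\xi.$$
These functions are continuous, with $\dot x=-u$, $\dot y=-d$ and $y(0)=0$. For $s\le t$,
$$y(t)=e^{-(t-s)}y(s)+\int_s^te^{-(t-\tau)}z(\tau)\,d\tau.\tag{11}$$
Taking $s=0$ shows that $y(t)\in C$. Put $r=J(y)$ and $v=(y-r)/2$, and extend $y,d,r,v$ by zero to $[-2,0[$. By (5), the curves $y,r,v$ are Lipschitz, and almost everywhere
$$\dot r=-d-2\dot v,\qquad\|\dot r\|\le\tfrac43\|d\|,\qquad\langle\dot v,\dot r\rangle\ge-h\|\dot r\|^2.\tag{12}$$
We write $\|\cdot\|_2$ for the norm of $L^2(-2,T;H)$. Functions defined only on $[0,T]$ are extended by zero.

*Step 1: Preliminary bounds.* From (6) with $\theta=1$ and $\|z\|\le\|x\|+\|u\|$,
$$\langle u,x\rangle\ge(1-b)\|u\|^2-b\|u\|\|x\|.$$
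Hence $\|u\|\le2\|x\|$ and $\frac d{dt}\|x\|^2\le-\frac34\|u\|^2+b^2\|x\|^2$. It follows that
$$\|x(t)\|\le e^{t/128}\|x_0\|,\qquad\|u\|_2\le\tfrac2{\sqrt3}\big(\|x_0\|+b\|x\|_2\big).$$
Since $\|\xi\|_2\le\|x_0\|/\sqrt2$, we get $\|d\|_2\le\frac2{\sqrt3}b\|y\|_2+2\|x_0\|$. With $\varepsilon:=5\|\xi\|(\|x\|+\|\xi\|)$, we conclude that
$$\|d\|_2^2\le2b^2\|y\|_2^2+12\|x_0\|^2,\qquad\int_0^T\varepsilon\,dt\le8\|x_0\|^2.\tag{13}$$

*Step 2: An upper bound for $f(y,z)$.* For $w\in C$, condition (L) gives
$$f(x,w)\le f(x,y)+f(y,w)+b\|\xi\|\|y-w\|,\qquad f(y,z)\le f(y,x)+f(x,z)+b\|\xi\|\|u\|.$$
Adding these and using (H) and (1), we find
$$f(y,z)\le f(y,w)-\langle u,w-z\rangle+h\|\xi\|^2+b\|\xi\|\big(\|y-w\|+\|u\|\big).$$
Here $\langle u,w-z\rangle=\|d\|^2+\langle d,w-y\rangle+\langle\xi,w-y+d\rangle$. If $w\in\{y,0,r\}$, then $\|w-y\|\le\frac73(\|x\|+\|\xi\|)$. Together with $\|u\|\le2\|x\|$ and $\|d\|\le2\|x\|+\|\xi\|$, this gives
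$$f(y,z)\le f(y,w)-\langle d,w-y\rangle-\|d\|^2+\varepsilon\qquad\text{for }w\in\{y,0,r\}.$$
We have $f(y,y)=0$ and $f(y,0)\le-a\|y\|^2$. By (H) and (4), $f(y,r)\le-2\|v\|^2+4h\|v\|^2$. Thus, on $[0,T]$,
$$f(y,z)\le\chi:=-D-\|d\|^2+\varepsilon,\tag{14}$$
where $D$ is the continuous function
$$D=\max\big\{0,\ \ a\|y\|^2-\langle d,y\rangle,\ \ 2\langle v,v-d\rangle-4h\|v\|^2\big\}.\tag{15}$$

*Step 3: The delayed functional.* We claim that, uniformly for $0\le s\le t\le T$,
$$f(y(s),y(t))\le\int_s^t\chi\,d\tau+O((t-s)^2).\tag{16}$$
The epigraph of $f(y(s),\cdot)$ is closed and convex. By (11), whenever $f(y(s),z(\tau))\le\beta(\tau)$ on $[s,t]$ with $\beta$ continuous, we therefore have
$$f(y(s),y(t))\le\int_s^te^{-(t-\tau)}\beta(\tau)\,d\tau.\tag{17}$$
By (L) and (1), $f(z,w)\ge-(1+b)\|u\|\|z-w\|$ for all $w\in C$. With (H), this shows that $f(y(s),z(\tau))$ is bounded above on $[0,T]^2$. So (17) gives $f(y(s),y(\tau))\le M(\tau-s)$ for $\tau\ge s$ and some constant $M$. Then (L) and (14) give $f(y(s),z(\tau))\le\chi(\tau)+M'(\tau-s)$ for another constant $M'$. A second application of (17) proves (16).

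For $t\in[0,T]$, put
$$p(t)=r(t-2),\qquad\delta(t)=y(t)-p(t),\qquad\Phi(t)=f(p(t),y(t)).$$
For $s\le t$, two applications of (L) yield
$$\begin{aligned}\Phi(t)-\Phi(s)\le{}&f(p(t),p(s))+f(y(s),y(t))\\&+b\|p(t)-p(s)\|\|p(s)-y(t)\|+b\|\delta(s)\|\|y(t)-y(s)\|.\end{aligned}$$
By (H) and (4),
$$f(p(t),p(s))\le-\langle v(t-2),p(t)-p(s)\rangle+O((t-s)^2).$$
We insert this and (16), sum over a partition of $[0,T]$, and let the mesh tend to zero. Since $\Phi(0)=0$ and the curves are Lipschitz,
$$\Phi(T)\le\int_0^T\chi\,dt-\int_{-2}^{T-2}\langle v,\dot r\rangle\,dt+\tfrac73b\|\delta\|_2\|d\|_2.\tag{18}$$

Let $v_*=v(T-2)$. By (12),
$$-\int_{-2}^{T-2}\langle v,\dot r\rangle\,dt=\int_{-2}^{T-2}\langle v,d\rangle\,dt+\|v_*\|^2.$$
Since $r=y-2v$, we also have
$$\delta(t)=\int_{t-2}^t\big(v(t-2)-d(s)\big)\,ds.\tag{19}$$
Hence (4) gives $\Phi(T)\ge2\|v_*\|^2-\int_{T-2}^T\langle v_*,d\rangle\,dt$. Substituting into (18) and using (13), we obtain
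$$\begin{aligned}\int_0^TD\,dt\le{}&\int_{-2}^{T-2}\langle d,v-d\rangle\,dt+\int_{T-2}^T\Big(\langle v_*,d\rangle-\|d\|^2-\tfrac12\|v_*\|^2\Big)dt\\&+\tfrac73b\|\delta\|_2\|d\|_2+8\|x_0\|^2.\end{aligned}$$
The second integrand on the right is at most $-\frac12\|v_*-d\|^2$. For the first, (15) and $h\le1/8$ give
$$\langle d,v-d\rangle\le\tfrac12D+2h\|v\|^2-\|v-d\|^2\le\tfrac12D+4h\|d\|^2-\tfrac12\|v-d\|^2.$$
Define $\bar v(t)=v(\min\{t,T-2\})$ and $E=\|\bar v-d\|_2$. As $D\ge0$, we have shown that
$$\tfrac12\int_0^TD\,dt+\tfrac12E^2\le4h\|d\|_2^2+\tfrac73b\|\delta\|_2\|d\|_2+8\|x_0\|^2.\tag{20}$$

*Step 4: A bound for $\delta$.* By (12), $2\|\dot v\|^2+\langle\dot v,d\rangle\le2h\|d\|^2$. Integrate over $[-2,T-2]$, where the integral of $\langle\dot v,v\rangle$ equals $\frac12\|v_*\|^2\ge0$. This gives
$$2\|\dot{\bar v}\|_2^2\le E\|\dot{\bar v}\|_2+2h\|d\|_2^2,\qquad\text{so}\qquad\|\dot{\bar v}\|_2\le\tfrac12E+\sqrt h\,\|d\|_2.$$
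Write the integrand in (19) as $(\bar v(t-2)-\bar v(s))+(\bar v(s)-d(s))$. Minkowski's integral inequality yields
$$\|\delta\|_2\le\int_0^2\big(\sigma\|\dot{\bar v}\|_2+E\big)\,d\sigma\le3E+2\sqrt h\,\|d\|_2.$$
Consequently,
$$\tfrac73b\|\delta\|_2\|d\|_2\le\tfrac12E^2+\Big(\tfrac{49}2b^2+\tfrac73(b^2+h)\Big)\|d\|_2^2.$$

*Step 5: Conclusion.* Inserting the last bound into (20), and using (13) and $54b^2+13h\le5/2$, we get
$$\int_0^TD\,dt\le(54b^2+13h)\|d\|_2^2+16\|x_0\|^2\le108\,b^2(b^2+h)\|y\|_2^2+46\|x_0\|^2.$$
The coefficient of $\|y\|_2^2$ is at most $a/4$. By (15), $\frac d{dt}\frac12\|y\|^2\le D-a\|y\|^2$. Integrating, we obtain
$$\|y(T)\|^2+a\|y\|_2^2\le92\|x_0\|^2.$$
Since $x=y+\xi$, the left-hand side of (10) is at most $(184+2+a)\|x_0\|^2$. ∎

We can now prove the main result of this section. Passing from an integral estimate to exponential decay is a classical argument, going back to Datko [13].

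**Theorem 4.1** *Assume (L), (S) and (H) with $\gamma\le L$ and $0\le\eta\le L$. If*
$$512\,\lambda^2L^2(\eta+\lambda L^2)\le\gamma,\tag{21}$$
*then every trajectory of (2) satisfies*
$$\|x(t)-x^*\|\le14\,e^{-\rho\lambda\gamma t/400}\,\|x(0)-x^*\|.$$

*Proof* After normalization, the assumptions are those of Proposition 4.1. Fix $T$ and set
$$I(t)=\|x(T)\|^2+a\int_t^T\|x(s)\|^2ds.$$
Applying (10) to the trajectory started at time $t$ gives $I(t)\le196\|x(t)\|^2$. Thus $I'=-a\|x\|^2\le-aI/196$, and
$$\|x(T)\|^2=I(T)\le e^{-aT/196}I(0)\le196\,e^{-aT/196}\|x(0)\|^2.\qquad∎$$

Taking $\eta=0$ gives the following result. It covers the strongly monotone problems of [3, Corollary 3.2] with $\gamma\le L$; for $\gamma\ge L$, Theorem 3.1 already allows every step size.

**Corollary 4.1** *Let $f$ be monotone and satisfy (L) and (S) with $\gamma\le L$. Then $x^*$ is globally exponentially stable for*
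$$0<\lambda\le\frac{\gamma^{1/3}}{8L^{4/3}}.$$
*At the right endpoint, (3) holds with $\mu=14$ and $\alpha=\rho(\gamma/L)^{4/3}/3200$.*

## 5 Sharpness of the Step-Size Conditions

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. We begin with condition (9).

**Theorem 5.1** *Let $\gamma,L,\lambda,\rho>0$ satisfy $\lambda(L^2-\gamma^2)\ge4\gamma$.*

*(a) There is a variational inequality on a half-plane, with a linear, $\gamma$-strongly monotone and $L$-Lipschitz operator, for which (3) with $\mu=1$ fails for every $\alpha>0$.*

*(b) There are a compact convex set $C\subset\ell^2$ and a Lipschitz continuous bifunction satisfying (L) and (S) for which (3) fails for all $\mu,\alpha>0$, even among trajectories starting arbitrarily close to $x^*$.*

*Proof* Put $\omega=\sqrt a$, $\zeta=1+i\omega$ and $A=1-\zeta^2=a-2i\omega$. Multiplication by $A$ is $a$-strongly monotone, and $|A|^2=a^2+4a\le b^2$. For every $x\in\mathbb C$,
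$$x-Ax-\zeta x=\omega\,i\zeta x.\tag{22}$$

(a) Let $C=\{y:\langle i\zeta,y\rangle\le0\}$ and $f(x,y)=\langle Ax,y-x\rangle$. Then $x^*=0$ and $1\in C$. By (22), $\psi(1)=P_C(1-A)=\zeta$. Along the trajectory starting at $1$, the derivative of $|x|^2$ at $t=0$ is $2\langle1,i\omega\rangle=0$. This excludes (3) with $\mu=1$.

(b) Fix an integer $N\ge1$. Let $C_N=\{y:|y|\le|\zeta|\}\times[0,1]$ and $M=1+a(1+a)e^{2N}$. For $\sigma\in[e^{-N},1]$, put $q_\sigma=e^{-i\omega\log\sigma}$ and
$$g_\sigma(y,\tau)=\omega\langle i\zeta q_\sigma,y\rangle_++M\big(\sigma\tau+2(\tau-\sigma)_+\big).$$
With $F(x,s)=(Ax,as)$, define on $C_N\times C_N$
$$f_N(X,Y)=\langle F(X),Y-X\rangle+\max_\sigma\big(g_\sigma(Y)-g_\sigma(X)\big).$$
This bifunction is Lipschitz, convex in $Y$, and zero on the diagonal. The maximum term satisfies the triangle inequality, so (L) holds with constant $b$. Since $g_\sigma\ge0=g_\sigma(0)$, condition (S) holds at $0$ with constant $a$.

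Let $s\in[e^{-N},1]$, $X=(q_s,s)$ and $Z=(\zeta q_s,0)$. We show that $\psi(X)=Z$. We have $g_s(X)-g_s(Z)=Ms^2$, and for every $\sigma$,
$$\sigma s+2(s-\sigma)_+\ge s^2+e^{-N}|\sigma-s|,\qquad\omega|\langle i\zeta q_\sigma,\zeta q_s\rangle|\le a(1+a)e^N|\sigma-s|.$$
Hence $g_\sigma(X)-g_\sigma(Z)\ge Ms^2$, so the maximum defining $f_N(X,Z)$ is attained at $\sigma=s$. The function
$$Y\mapsto\langle F(X),Y-X\rangle+g_s(Y)-g_s(X)+\tfrac12\|Y-X\|^2$$
is therefore a minorant of the proximal objective that agrees with it at $Z$. It is separable in $Y=(y,\tau)$. By (22), its $y$-part is minimized at $\zeta q_s$. Its $\tau$-part has right derivative $(a+M-1)s>0$ at $0$, so it is minimized there. Thus $\psi(X)=Z$.

It follows that $X_N(t)=(e^{i\omega t},e^{-t})$, $0\le t\le N$, is a trajectory, and $\|X_N(N)\|\ge\|X_N(0)\|/\sqrt2$.

Now replace $C_N$ by $\kappa_NC_N$ and $f_N$ by $\kappa_N^2f_N(\cdot/\kappa_N,\cdot/\kappa_N)$. This preserves (L) and (S), and it multiplies trajectories by $\kappa_N$. Choose $0<\kappa_N\le2^{-N}$ so small that the rescaled bifunction is $2^{-N}$-Lipschitz. Let $C\subset\ell^2(\mathbb N;\mathbb R^3)$ be the product of the rescaled sets, and let $f$ be the sum of the rescaled bifunctions.

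Then $C$ is compact and convex, $f$ is Lipschitz, (S) holds, and (L) follows from the Cauchy–Schwarz inequality. The mapping $\psi$ is continuous and acts blockwise. Hence $\kappa_NX_N$, placed in block $N$ with all other blocks zero, is a trajectory, and it extends to $[0,\infty[$. Its initial point tends to $0$ as $N\to\infty$. Estimate (3) would give $1/\sqrt2\le\mu e^{-\alpha N}$ for all large $N$, which is impossible. ∎

For condition (21) we need two constructions, one for each of its terms. In both, $\psi(x)=(1+i\omega)x$ on a circle centered at $0$, which is therefore a periodic orbit.

**Proposition 5.1** *There is an absolute constant $K\ge1$ with the following property. Let $0<\omega\le1/10$ and $C=\{x\in\mathbb C:|x|\le1+2\omega^2/3\}$. Then there is a continuous bifunction $k_1$ on $C$, convex in its second argument and zero on the diagonal, such that:*

*(i) $k_1$ is $(\omega^4/129)$-strongly monotone and $k_1(0,\cdot)=0$;*

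*(ii) $k_1$ satisfies (L) with constant $K\omega$;*

*(iii) if $|x|=1+\omega^2/8$, then $(1+i\omega)x$ belongs to $C$ and minimizes $k_1(x,\cdot)$.*

*Proof* Let $\delta=2\omega^2/3$, and define
$$\sigma(x)=(|x|-1)_+,\qquad m(x)=|x|+2,\qquad e(x)=\frac{x}{\max\{|x|,1/2\}},$$
$$n(x)=e(x)-\frac{3\sigma(x)}{\omega\,m(x)}\,ix,\qquad P(x,y)=\big(\langle n(x),y\rangle-1\big)_+,$$
$$k(x,y)=\tfrac12m(x)P(x,y)^2-\tfrac12\sigma(x)^2\big(\langle e(x),y\rangle+2\big).$$
Since $P(x,x)=\sigma(x)$, we have $k(x,x)=0$. Clearly $k(x,\cdot)$ is convex and $k(0,\cdot)=0$. With $r_0=1+\omega^2/8$ and $\varepsilon=\omega^4/(128r_0)\ge\omega^4/129$, set
$$k_1(x,y)=k(x,y)+\varepsilon\langle x,y-x\rangle.$$

(i) It suffices to show that $k$ is monotone. If $\langle x,y\rangle\le0$, then $\langle n(x),y\rangle\le\delta(1+\delta)^2/\omega<1$. So $P(x,y)=0$ and $k(x,y)\le0$, and likewise $k(y,x)\le0$.

Otherwise, let $\theta\in\,]-\pi/2,\pi/2[$ be the angle from $x$ to $y$. Put $q=1-\cos\theta$, $W=3+\delta$, and
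$$s=\Big(\frac{\sigma(x)}{\sqrt{m(x)}},\frac{\sigma(y)}{\sqrt{m(y)}}\Big),\qquad p=\Big(\frac{P(x,y)}{\sqrt{m(y)}},\frac{P(y,x)}{\sqrt{m(x)}}\Big),\qquad\kappa=\frac{3|x||y|\sin\theta}{\omega\sqrt{m(x)m(y)}}.$$
Since $|y|\cos\theta+2\ge m(y)(1-q/2)$, and similarly for $x$,
$$\frac{2\big(k(x,y)+k(y,x)\big)}{m(x)m(y)}\le\|p\|^2-(1-q/2)\|s\|^2.\tag{23}$$
We may assume $p\ne0$. From $\langle e(x),y\rangle-1\le\sigma(y)-q$ and its symmetric counterpart,
$$p_1\le\big(s_2-\kappa s_1-q/\sqrt W\big)_+,\qquad p_2\le\big(s_1+\kappa s_2-q/\sqrt W\big)_+.$$
Multiply by $p_1$ and $p_2$ respectively and add. The Cauchy–Schwarz inequality and $p_1+p_2\ge\|p\|$ give
$$\|p\|\le\sqrt{1+\kappa^2}\,\|s\|-q/\sqrt W.$$
The function $t^2/(t+2)$ is increasing for $t\ge0$ and $\sin^2\theta\le2q$, so $\kappa^2\le2q(1+\delta)^4/\omega^2$. Also $\|s\|\le\sqrt2\,\delta/\sqrt W$. As $\omega\le1/10$,
$$\|s\|\,\frac{\kappa^2+q}2\le\frac q{\sqrt W}\cdot\frac{2\sqrt2}3\Big((1+\delta)^4+\frac{\omega^2}2\Big)\le\frac q{\sqrt W}.$$
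Hence $\|p\|\le(1-q/2)\|s\|$, and the right-hand side of (23) is nonpositive.

(ii) All implied constants below are absolute. On $C$ we have $\sigma=O(\omega^2)$ and $n-e=O(\omega)$. The maps $e$ and $n$ are Lipschitz with constants $2$ and $O(1/\omega)$. Since $n-e$ is orthogonal to $e$, we have $|n|\le1+O(\omega^2)$, and so $P=O(\omega^2)$. We first check that
$$|P(x,y)-\sigma(y)|=O(\omega|x-y|).\tag{24}$$
Let $P_0=(\langle e(x),y\rangle-1)_+$. Because $\langle ix,y\rangle=\langle ix,y-x\rangle$, we have $|P-P_0|=O(\omega|x-y|)$. If $|y|\le1$, then $P_0=\sigma(y)=0$. If $|y|>1$, then
$$0\le\sigma(y)-P_0\le\min\{\sigma(y),\ |y|-\langle e(x),y\rangle\}.$$
The second entry is $O(|x-y|^2)$: it equals $\frac12|y||e(x)-e(y)|^2$ when $|x|\ge1/2$, and otherwise $|x-y|\ge1/2$. Since $\min\{\omega^2,|x-y|^2\}\le\omega|x-y|$, this proves (24).

Now
$$\nabla_2k(x,y)=P(x,y)\,m(x)n(x)-\tfrac12\sigma(x)^2e(x).\tag{25}$$
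By (24) and the preceding bounds, $|\nabla_2k(x,y)-\nabla_2k(y,y)|=O(\omega|x-y|)$.

For $|x|\notin\{0,\frac12,1\}$, with $m,n,\sigma,e$ and their derivatives evaluated at $x$,
$$\nabla_1k(x,y)=mP\,(Dn)^{\mathsf T}y+\tfrac12P^2\nabla m-\sigma\big(\langle e,y\rangle+2\big)\nabla\sigma-\tfrac12\sigma^2(De)^{\mathsf T}y.$$
The last three terms are $O(\omega^2)$-Lipschitz in $y$. The first differs from its value at $y=x$ by
$$mP(x,y)(Dn)^{\mathsf T}(y-x)+m\big(P(x,y)-P(x,x)\big)(Dn)^{\mathsf T}x.$$
The first summand is $O(\omega|x-y|)$. For the second there are two cases.

- If $|x|>1/2$, differentiating $\langle n(x),x\rangle=|x|$ gives $(Dn)^{\mathsf T}x=e-n=O(\omega)$, while $P(x,\cdot)$ is $O(1)$-Lipschitz.
- If $|x|<1/2$, then $Dn=2I$, $P(x,x)=0$, and $P(x,y)\le\sigma(y)=O(\omega^2|x-y|)$.

Thus $|\nabla_1k(x,y)-\nabla_1k(x,x)|=O(\omega|x-y|)$. By Lemma 2.2, $k$ satisfies (L) with constant $O(\omega)$, and so does $k_1$.

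(iii) Let $|x|=r_0$ and $z=(1+i\omega)x$. Then $|z|\le(1+\omega^2/8)(1+\omega^2/2)\le1+\delta$, and
$$\langle n(x),z\rangle-1=\sigma(x)\Big(1-\frac{3r_0^2}{r_0+2}\Big)<0.$$
By (25), $\nabla_2k(x,z)=-\varepsilon x$. Hence $\nabla_2k_1(x,z)=0$. ∎

**Proposition 5.2** *Let $0<\omega\le1/10$, $0<\varepsilon\le\omega^3$ and $\nu=\omega+\varepsilon/\omega$. On $C=\mathbb C$, the bifunction*
$$f(x,y)=\max\big\{-\omega\langle ix,y\rangle,\ \ \varepsilon\langle x,y\rangle-\nu\langle ix,y\rangle\big\}-\varepsilon|x|^2$$
*is $(\varepsilon/4)$-strongly pseudo-monotone, with solution $0$. It satisfies (L) with constant $8\omega$ and (H) with constant $4\varepsilon/\omega^2$. Moreover, $\psi(x)=(1+i\omega)x$ for all $x$.*

*Proof* Clearly $f(x,x)=0$, $f(0,\cdot)=0$, and $f(x,\cdot)$ is convex. At $z=(1+i\omega)x$, the two entries of the maximum coincide. Hence $x-z=-i\omega x$ is a subgradient of $f(x,\cdot)$ at $z$, and (1) gives $\psi(x)=z$.

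Write
$$f(x,y)=\langle(\varepsilon-i\nu)x,y-x\rangle+k(x,y),\qquad k(x,y)=\frac\varepsilon\omega\langle(i-\omega)x,y\rangle_+.$$
Since $\langle(i-\omega)w,w\rangle=-\omega|w|^2$ for all $w$, the inequality $k(x,y)>0$ implies
$$\omega\max\{|x|,|y|\}\le\sqrt{1+\omega^2}\,|x-y|.$$
Therefore $k(x,y)\le2\varepsilon\omega^{-2}|x-y|^2$, and both partial gradients of $k$ are bounded by $2\varepsilon\omega^{-2}|x-y|$ wherever they exist. The first bound gives (H). By Lemma 2.2, the second gives (L) with constant $|\varepsilon-i\nu|+6\varepsilon/\omega^2\le8\omega$.

Finally, let $f(x,y)\ge0$, and put $S=\langle ix,y\rangle$ and $Q=\langle x,y\rangle$. Then
$$f(y,x)=\max\{\omega S,\ \varepsilon Q+\nu S\}-\varepsilon|y|^2.$$
If $\omega S\le-\varepsilon|x|^2$, then also $\nu S\le-\varepsilon|x|^2$, and
$$f(y,x)\le-\varepsilon\big(|x|^2+|y|^2-Q_+\big)\le-\tfrac\varepsilon2|x-y|^2.$$
Otherwise $\nu S\le\varepsilon(Q-|x|^2)$. Then $\varepsilon Q+\nu S-\varepsilon|y|^2\le-\varepsilon|x-y|^2$. Since $\frac12\le\omega/\nu\le1$, we also have
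$$\omega S-\varepsilon|y|^2\le-\frac{\omega\varepsilon}\nu\big(|x|^2+|y|^2-Q\big)\le-\tfrac\varepsilon4|x-y|^2.\qquad∎$$

**Theorem 5.2** *There is an absolute constant $c\in\,]0,1]$ with the following property. Let $\lambda,\rho,L>0$, $0\le\eta\le L$, and*
$$0<\gamma\le c\,\min\{L,\ \lambda^2L^2(\eta+\lambda L^2)\}.$$
*Then there is a continuous $\gamma$-strongly pseudo-monotone bifunction on a closed convex subset of $\mathbb R^2$ that satisfies (L), (S) and (H), and for which (2) has a nonconstant periodic trajectory. If $\eta\le\lambda L^2$, it can be chosen $\gamma$-strongly monotone.*

*Proof* After normalization, $h\le b$ and $a\le c\min\{b,b^2(h+b^2)\}$.

Suppose first that $h\le b^2$. Take $\omega=\min\{b/(2K),1/10\}$, let $k_1$ be given by Proposition 5.1, and set
$$f(x,y)=-\omega\langle ix,y\rangle+\frac b{2K\omega}\,k_1(x,y).$$
Then $f$ satisfies (L) with constant $\omega+b/2\le b$, and $0$ solves the problem. The bifunction is strongly monotone with modulus $b\omega^3/(258K)$. This is at least an absolute multiple of $\min\{b,b^4\}$, hence at least $a$ if $c$ is small enough. By Proposition 5.1(iii) and (1), $\psi(x)=(1+i\omega)x$ whenever $|x|=1+\omega^2/8$. So $(1+\omega^2/8)e^{i\omega t}$ is a trajectory.

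Suppose now that $h>b^2$. Then $b<1$. Apply Proposition 5.2 with $\omega=b/10$ and $\varepsilon=h\omega^2/10$. The constants in (L) and (H) are at most $b$ and $h$. The modulus is $hb^2/4000\ge b^2(h+b^2)/8000$, which is at least $a$ if $c\le1/8000$. The curve $e^{i\omega t}$ is a trajectory. ∎

**Corollary 5.1** *Let $0\le\eta\le L$ and $0<\gamma\le cL$, and put*
$$\Lambda=\min\Big\{\frac{\gamma^{1/3}}{L^{4/3}},\ \frac{\gamma^{1/2}}{L\eta^{1/2}}\Big\},$$
*where the second entry is $+\infty$ if $\eta=0$. Consider the class of solvable $\gamma$-strongly pseudo-monotone problems satisfying (L) and (H). If $\lambda\le\Lambda/32$, global exponential stability holds throughout the class. If $\lambda\ge\Lambda/\sqrt c$, it fails for some member. The best rate that a choice of $\lambda$ guarantees for the whole class lies between $\rho\gamma\Lambda/12800$ and $\rho\gamma\Lambda/\sqrt c$.*

*Proof* If $\lambda\le\Lambda/32$, then (21) holds, and Theorem 4.1 gives stability and the lower bound on the rate. If $\lambda\ge\Lambda/\sqrt c$, then Theorem 5.2 applies. Finally, the class contains $f(x,y)=\gamma x(y-x)$ on $\mathbb R$, whose rate is exactly $\rho\lambda\gamma$. ∎

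## 6 Numerical Illustrations

The table evaluates the upper bounds on $\lambda$ for monotone bifunctions. Its entries are rounded values of the formulas, not simulation results. The first row uses the constants of the Cournot–Nash problem in [3].

| $\gamma$ | $L$ | $2\gamma/L^2$ | $4\gamma/L^2$ | Theorem 3.1 | Corollary 4.1 |
|---|---|---|---|---|---|
| $0.7192$ | $2.905$ | $0.170$ | $0.341$ | $0.363$ | $0.027$ |
| $0.9$ | $1$ | $1.8$ | $3.6$ | $18.9$ | $0.12$ |
| $10^{-3}$ | $1$ | $2\cdot10^{-3}$ | $4\cdot10^{-3}$ | $4\cdot10^{-3}$ | $1.25\cdot10^{-2}$ |
| $10^{-6}$ | $1$ | $2\cdot10^{-6}$ | $4\cdot10^{-6}$ | $4\cdot10^{-6}$ | $1.25\cdot10^{-3}$ |

Theorem 3.1 gains most for well-conditioned problems, and Corollary 4.1 for ill-conditioned ones. The constants of Section 4 have not been optimized. In particular, the explicit rate in Corollary 4.1 exceeds the best rate of [3] only when $L/\gamma$ is larger than about $1.3\cdot10^5$.

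## 7 Conclusions

Under the Lipschitz-type and strong Minty conditions, system (2) is globally exponentially stable for all admissible data if and only if $\lambda(L^2-\gamma^2)<4\gamma$. For $\eta$-hypomonotone bifunctions with $\eta\le L$ and small $\gamma/L$, we have determined the largest safe step size and the best guaranteed rate up to absolute factors.

The bifunction in Theorem 5.1(b) is not claimed to be pseudo-monotone. For strongly pseudo-monotone problems without (H), condition (9) is exact for estimates with $\mu=1$, the form proved in [3]. The exact range for that class when $\mu>1$ is allowed is not determined here.

## References

1. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student 63, 123–145 (1994)
2. Bigi, G., Castellani, M., Pappalardo, M., Passacantando, M.: Nonlinear Programming Techniques for Equilibria. Springer, Cham (2019)
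3. Vuong, P.T., Strodiot, J.J.: A dynamical system for strongly pseudo-monotone equilibrium problems. J. Optim. Theory Appl. 185, 767–784 (2020)
4. Duc, P.M., Muu, L.D., Quy, N.V.: Solution-existence and algorithms with their convergence rate for strongly pseudomonotone equilibrium problems. Pac. J. Optim. 12, 833–845 (2016)
5. Ha, N.T.T., Strodiot, J.J., Vuong, P.T.: On the global exponential stability of a projected dynamical system for strongly pseudomonotone variational inequalities. Optim. Lett. 12, 1625–1638 (2018)
6. Meher, N., Panda, A.A., Pani, S.: Continuous-time dynamics for strongly pseudomonotone variational inequalities and monotone inclusions with stochastic perturbations. arXiv:2612.07633 (2026)
7. Boţ, R.I., Csetnek, E.R.: Convergence rates for forward-backward dynamical systems associated with strongly monotone inclusions. J. Math. Anal. Appl. 457, 1135–1152 (2018); theorem numbering as in arXiv:1504.01863
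8. Ju, X., Li, C., He, X., Feng, G.: A proximal dynamic approach to equilibrium problems with finite-time convergence. IEEE Trans. Autom. Control (2024)
9. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. 53, 99–110 (1992)
10. Mastroeni, G.: Gap functions for equilibrium problems. J. Glob. Optim. 27, 411–426 (2003)
11. Bigi, G., Passacantando, M.: Twelve monotonicity conditions arising from algorithms for equilibrium problems. Optim. Methods Softw. 30, 323–337 (2015)
12. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 6, 117–136 (2005)
13. Datko, R.: Extending a theorem of A. M. Liapunov to Hilbert space. J. Math. Anal. Appl. 32, 610–616 (1970)
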